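# Adaptive linear models with inexact selection probabilities: a sharp threshold and the exact minimax error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference after an adaptive experiment usually relies on a log of the probabilities with which treatments were selected. We determine how accurate this log must be. Our model has a fixed number of treatment effects, adaptively chosen contexts, and a linear nuisance component of dimension $d\to\infty$. The logged probabilities are at least of order $i^{-2t}$ in round $i$, have relative error at most $1/\log n$, and have total chi-square error at most $Q$ over $n$ rounds. Both $d$ and $Q$ are polynomially smaller than $n^{1-2t}$.

Put $L=d\log(n/d)$. The normal limit that Lin, Khamaru and Wainwright obtained for exact logs remains uniformly attainable if and only if $L\min\{Q,L\}=o(n)$. When $L\min\{Q,L\}/n\to\infty$, we find the minimax error, including its constant, for every nonrandom log whose exploration has exact order $i^{-2t}$. For one treatment with logged probabilities $q_i$ and noise variance $\sigma^2$, the error is asymptotic to
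$$\frac{\sigma\sqrt{Q(L-Q)}}{\sum_{i}\sqrt{q_i(1-q_i)}}$$
for $Q\le L/2$, and it stops growing at $Q=L/2$. In designs without feedback, errors in the log have no effect on the rate.

## 1. Introduction

Consider a sequential experiment that produces responses
$$y_i=\langle x_i,\theta^*\rangle+\langle z_i,\eta^*\rangle+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$
The regressor $x_i\in\{e_0=0,e_1,\dots,e_K\}\subset\mathbb R^K$ indicates a control arm or one of $K$ treatments, and $z_i\in\mathbb R^d$ is a context. The target is $\theta^*$, while $\eta^*$ is a nuisance. Both $x_i$ and $z_i$ may depend on earlier observations.

Lin, Khamaru and Wainwright [13] studied this model and its semi-parametric extensions. They assumed that the selection probabilities $p_i$ are known and are at least of order $i^{-2t}$, with $t<1/2$. Their AdapTZ estimator weights each residual by $\Sigma_i^{-1/2}(x_i-p_i)$, where $\Sigma_i$ is the conditional covariance of $x_i$. With a consistent, sequentially updated pilot for the nuisance, it satisfies
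$$\frac1{\sqrt n}\Big(\sum_{i=1}^n\Sigma_i^{1/2}\Big)(\widetilde\theta-\theta^*)\ \xrightarrow{d}\ \mathcal N(0,\sigma^2I_K). \tag{2}$$

Their supplement gives a version of this limit when only approximations to $p_i$ are available. It requires a *product condition*: the mean squared error of the probabilities, multiplied by that of the pilot, must be $o(1/n)$. They leave open both sharp lower bounds and optimal procedures when the probabilities are not known.

For a linear nuisance, the product condition looks avoidable. With independent observations, least squares attains the usual rate without consulting the probabilities at all. We show that under adaptivity the condition is necessary once $d$ exceeds roughly $\sqrt n$, and we compute what is lost when it fails.

### 1.1 A nearly fair coin

Take $K=1$, and suppose that the log reports a fair coin in every round. Let the true probabilities differ from $1/2$ by at most $n^{-0.4}$ in root mean square, and let $d=\lfloor n^{0.9}\rfloor$.

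An error of order $n^{-1/2}$ is attainable if the true probabilities are disclosed. It is also attainable if contexts and probabilities are fixed in advance. Otherwise, our results give the minimax error
$$(4+o(1))\,\sigma\,n^{-0.45}\sqrt{0.1\log n}.$$

In the hard instances for this example, the contexts follow a known rule that uses only past treatments. The small imbalance of the coin is thus the only feedback from the responses. Moreover, averaged over these instances, the assignments are asymptotically indistinguishable from fair coin flips.

### 1.2 Related work

#### 1.2.1 Adaptively collected data

Lai and Wei [11] proved asymptotic normality of least squares under a stability condition; see Shen et al. [21] for a recent directional version. Without stability, one can use known selection probabilities [6, 13] or online debiasing [4, 10].

Khamaru et al. [10] and Lattimore [12] showed that adaptivity can inflate the normalized squared error of a single linear functional by a factor of the dimension. Lin et al. [14] gave upper bounds when only a few coordinates are adaptive. Feedback is also known to bias least squares when there are many controls [15, 16]. These results do not determine the minimax error when the target regressor is randomized with approximately known probabilities.

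#### 1.2.2 Product conditions and inexact propensities

Product conditions are standard in double machine learning [3]. For independent data, they are unavoidable over unstructured neighborhoods of the pilots [2, 8]. That phenomenon is related to the example of Robins and Ritov [17]. When the nuisance belongs to a known class, the conditions can be weakened; see Gu et al. [5] and the references there. Those lower bounds do not cover a correctly specified linear nuisance with $d=o(n)$, where least squares succeeds.

Inexact propensities also underlie sensitivity analysis [19] and the robust weighting of Kalavasis et al. [9]. Saco [20] discusses calibration audits for the logs of adaptive experiments.

#### 1.2.3 Techniques

Our lower bound uses Le Cam's method of two mixtures. Its layout, with one coordinate per unit and one shared cancelling coordinate, resembles that of [10]. The new ingredient is a selection rule that hides the treatment effect inside a Gaussian posterior and reproduces the logged probabilities on average.

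Our estimator combines the AdapTZ weights with Robinson's partialling out [18] and a recursive correction in the spirit of [4]. Its analysis uses a bilinear form of the potential identity familiar from recursive least squares [1, 11].

### 1.3 Our contributions and paper organization

Section 2 contains the main results. Theorem 1 constructs two values of $\theta^*$ that cannot be told apart. Theorem 2 gives an estimator that satisfies (2) under the weakest possible condition on the accuracy of the log. Theorem 3 matches the constant of the lower bound in every fixed direction. Section 3 draws the minimax conclusions, and the Supplement contains all proofs.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\phi_v$ for the $\mathcal N(0,v)$ density. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$. All statements are for large $n$, and $O_p$ and $o_p$ are uniform over the model class.

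## 2. Main results

### 2.1 Problem set-up

We observe $(z_i,q_i,x_i,y_i)_{i\le n}$, where $q_i=(q_{i0},\dots,q_{iK})$ is the logged probability vector. Let $\mathcal F_i$ be generated by the first $i$ observations. The pair $(z_i,q_i)$ may have any conditional law given $\mathcal F_{i-1}$. With $\mathcal G_i=\sigma(\mathcal F_{i-1},z_i,q_i)$, the true selection probabilities are
$$p_{ia}=\mathbb P(x_i=e_a\mid\mathcal G_i).$$
In vector expressions we drop coordinate $0$ of $p_i$ and $q_i$. From now on, $\Sigma_i=\operatorname{diag}(q_i)-q_iq_i^\top$ is computed from the log.

Throughout, $K$ is fixed, $\|\theta^*\|\le1$, $\|\eta^*\|_\infty\le1$ and $\|z_i\|\le1$. The quantities $d$ and $Q>0$ may depend on $n$. The other constants below are fixed.

**(NOI)** Given $(\mathcal G_i,x_i)$, the noise $\varepsilon_i$ has mean zero, variance $\sigma^2>0$, and fourth moment at most $\mu_4$, where $\mu_4\ge3\sigma^4$.

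**(SEL)** For some $t\in[0,1/2)$ and $0<c_0\le1/(K+1)$, we have $q_{ia}\ge c_0i^{-2t}$ for all $i$ and all $a=0,\dots,K$.

**(LOG)** Almost surely, $\max_{i,a}|p_{ia}/q_{ia}-1|\le1/\log n$ and
$$\sum_{i=1}^n\|\Sigma_i^{-1/2}(p_i-q_i)\|^2=\sum_{i=1}^n\sum_{a=0}^K\frac{(p_{ia}-q_{ia})^2}{q_{ia}}\le Q.$$

**(DIM)** We have $d\to\infty$ and $\max\{d,Q\}\le n^{1-2t-\epsilon_0}$ for some $\epsilon_0>0$.

These four assumptions are always in force. Up to a factor $1+o(1)$, the sum in (LOG) is the measure of error used in [13]. In (DIM), $n^{1-2t}$ is the order of the number of pulls that (SEL) guarantees to each arm.

Since $\Sigma_i^{-1}=\operatorname{diag}(q_i)^{-1}+\mathbf 1\mathbf 1^\top/q_{i0}$, condition (SEL) implies $\Sigma_i\succeq c_0i^{-2t}I/(K+1)$. Some results also require the reverse bound.

**(BAL)** We have $\Sigma_i\preceq C_0i^{-2t}I$ for all $i$.

This is automatic when $t=0$. For $t>0$, it holds if in each round all arms but one have probability of order $i^{-2t}$.

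An *instance* consists of parameters, a data collection rule and a noise law. Let $\mathcal M_n$ be the set of instances that satisfy the standing assumptions. Let $\mathcal M_n(\mathbf q)$ be the subset whose log is a given nonrandom sequence $\mathbf q$. The analyst does not know the rule, so worst cases are taken jointly over rules and parameters.

Our results are stated in terms of
$$L=d\log\frac nd,\qquad \Psi=\begin{cases}\sqrt{Q(L-Q)},&Q\le L/2,\\ L/2,&Q>L/2,\end{cases} \tag{3}$$
and a pair of dual norms on $\mathbb R^K$:
$$N(\vartheta)=\sum_{i=1}^n\|\Sigma_i^{1/2}\vartheta\|,\qquad N^*(u)=\max_{\vartheta\ne0}\frac{\langle u,\vartheta\rangle}{N(\vartheta)}. \tag{4}$$
Note that $\Psi^2\asymp L\min\{Q,L\}$.

### 2.2 A lower bound

**Theorem 1.** *Let $\mathbf q$ be a nonrandom log satisfying (SEL) and (BAL). Fix $\epsilon\in(0,1)$, let $\vartheta=\vartheta_n$ be a unit vector, and set*
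$$\delta=(1-\epsilon)\,\sigma\Psi/N(\vartheta).$$

*(a) There are mixtures $\mathbb P_+$ and $\mathbb P_-$ of instances in $\mathcal M_n(\mathbf q)$, with $\theta^*=\delta\vartheta$ and $\theta^*=-\delta\vartheta$ respectively, whose data distributions satisfy $\|\mathbb P_+-\mathbb P_-\|_{\rm TV}\to0$. These instances have i.i.d. Gaussian noise, $\|z_i\|_1\le1$ and $\|\eta^*\|_\infty\le1/\log n$.*

*(b) If also $Q\le n^{(1-2t)/3-\epsilon_0}$, the instances can be chosen to share one context rule, in which $z_i$ is a function of $x_1,\dots,x_{i-1}$.*

The proof is in Section A.1.

**The nuisance is small.** In these instances $|\langle z,\eta^*\rangle|\le1/\log n$ on the whole $\ell_1$ unit ball. The zero function is therefore a consistent pilot in the sense of [13].

**Calibration audits do not help.** Both mixtures are within $o(1)$, in total variation, of a law under which $q_i$ is the exact conditional distribution of $x_i$. An audit that keeps its level under every such law has asymptotically no power beyond that level against either mixture.

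**The form of $\Psi$.** In the construction, the log-variance of each nuisance coordinate can fall by about $\log(n/d)$ before that coordinate is too well known to conceal anything. This gives a total budget $L$. The selections use an amount $Q$ of it, which leaves $L-Q$ for the responses. The concealed effect is proportional to the geometric mean of the two amounts, and this is largest at an even split.

### 2.3 Guarantees for the full target vector

The following procedure builds a score from any sequence $\mathbf a=(a_i)$ of $\mathcal G_i$-measurable unit vectors in $\mathbb R^K$.

> **Algorithm 1: a score for inexact logs**
>
> 1. Set $\alpha_0=(\log n)^{-1/4}$, $\ \alpha=\max\{1-2Q/L,\alpha_0\}$, $\ \gamma=(1+\alpha)/2$ and $\beta=Q/(\alpha L)$.
> 2. Set $V_i=\alpha_0^{-2}I+\sum_{k\le i}z_kz_k^\top$, $\ \ell_i=z_i^\top V_i^{-1}z_i$ and $J_i=\mathbf 1\{\beta\ell_i\le\alpha_0\}$.
> 3. For a scalar input sequence $(X_i)$, define predictions, starting from $m_0=0$, by
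> $$\widehat X_i=\langle z_i,m_{i-1}\rangle,\qquad m_i=m_{i-1}+\gamma V_i^{-1}z_i(X_i-\widehat X_i). \tag{5}$$
> Apply this filter to $y_i$, to each coordinate of $x_i$, and to the weights in Step 4.
> 4. Define $v_i=\langle a_i,\Sigma_i^{-1/2}(x_i-q_i)\rangle$ and, recursively, $w_i=J_i(v_i-\beta\widehat w_i)$.
> 5. Return $S_{\mathbf a}(\theta)=\sum_{i=1}^n w_i\{y_i-\widehat y_i-\langle x_i-\widehat x_i,\theta\rangle\}$.

As $Q/L\to0$, the filter becomes sequential ridge regression and $w_i$ becomes the AdapTZ weight. For larger $Q$, the filter learns more slowly, and the part of the weight that it can predict is suppressed.

Let $\widetilde\theta$ solve the $K$ linear equations $S_{\mathbf a}(\theta)=0$ given by the constant sequences $a_i\equiv e_k$, for $k=1,\dots,K$. Set $\widetilde\theta=0$ if the system is singular.

**Theorem 2.** *Uniformly over $\mathcal M_n$,*
$$\|\widetilde\theta-\theta^*\|=O_p\big(n^{t-1}(\sqrt n+\Psi)\big).$$
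*If $\Psi=o(\sqrt n)$, then (2) holds along every sequence of instances in $\mathcal M_n$.*

The proof is in Section A.2. Here the log may be adaptive, and neither (BAL) nor a stability condition is needed.

### 2.4 Fixed direction estimation

Now consider $\langle u,\theta^*\rangle$ for a unit vector $u$. Let $\mathcal V$ be a finite net of the unit sphere. For $\vartheta\in\mathcal V$, let $S_\vartheta$ be the score with $a_i=\Sigma_i^{1/2}\vartheta/\|\Sigma_i^{1/2}\vartheta\|$, and put $g_\vartheta=\sum_i\Sigma_i^{1/2}a_i$. Choose coefficients $(c_\vartheta)$ of least $\ell_1$ norm subject to $\sum_\vartheta c_\vartheta g_\vartheta=u$, and define
$$\widetilde\theta_u=\langle u,\widetilde\theta\rangle+\sum_{\vartheta\in\mathcal V}c_\vartheta S_\vartheta(\widetilde\theta). \tag{6}$$

**Theorem 3.** *For each $\epsilon>0$ there is a net $\mathcal V$, not depending on $n$, such that uniformly over the instances in $\mathcal M_n$ that satisfy (BAL),*
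$$|\widetilde\theta_u-\langle u,\theta^*\rangle|\le N^*(u)\big\{(1+\epsilon+o_p(1))\,\sigma\Psi+O_p(\sqrt n)\big\}.$$

The proof is in Section A.3. The log may again be adaptive, in which case $N^*(u)$ is random.

## 3. Some consequences

### 3.1 The threshold for asymptotic normality

**Corollary 1.** *Some estimator satisfies (2) along every sequence of instances in $\mathcal M_n$ if and only if*
$$L\min\{Q,L\}=o(n). \tag{7}$$
*The same equivalence holds for $\mathcal M_n(\mathbf q)$, for every nonrandom log satisfying (SEL) and (BAL).*

The usual worst-case bound on the mean squared prediction error of sequential ridge regression is of order $L/n$. With this value, the product condition of [13] reads $QL=o(n)$. Corollary 1 shows that when $L\gtrsim\sqrt n$, no method can weaken that condition. When $L=o(\sqrt n)$, it can be dropped throughout the range allowed by (LOG) and (DIM). Within that range, the threshold does not depend on $t$.

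### 3.2 The exact minimax error

For $\zeta\in(0,1/2)$, define
$$\mathfrak r_n(u)=\inf\Big\{r:\ \inf_{\widehat\theta_u}\ \sup_{\mathcal M_n(\mathbf q)}\mathbb P\big(|\widehat\theta_u-\langle u,\theta^*\rangle|>r\big)\le\zeta\Big\}.$$

**Corollary 2.** *Let $\mathbf q$ be a nonrandom log satisfying (SEL) and (BAL). If $\Psi/\sqrt n\to\infty$, then for every unit vector $u$ and every $\zeta\in(0,1/2)$,*
$$\mathfrak r_n(u)=(1+o(1))\,\sigma\,\Psi\,N^*(u).$$

For $K=1$, we have $1/N^*(1)=\sum_i\sqrt{q_i(1-q_i)}$. This sum entered (2) as a consequence of variance stabilization. Corollary 2 shows that it also governs the best error of any estimator.

For several treatments, the fixed direction result of [13] is normalized by $\sum_i(u^\top\Sigma_i^{-1}u)^{-1/2}$. By Cauchy–Schwarz, this is at most $1/N^*(u)$, with equality when the $\Sigma_i$ are proportional.

The example in Section 1.1 has $t=0$, $Q=4n^{0.2}$ and $N^*(1)=2/n$. It also falls under Theorem 1(b).

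### 3.3 Designs without feedback

The following standard fact shows that adaptivity is responsible for the loss.

**Proposition 1.** *Consider instances in $\mathcal M_n$ for which $z_i$ and $p_i$ are nonrandom, and the noise is i.i.d. and independent of $(x_i)_{i\le n}$. The least squares estimate of $\theta^*$ has error $O_p(n^{t-1/2})$, whatever the value of $Q$.*

## 4. Discussion

Within the range (DIM), we have found the accuracy that a log needs for the normal limit (2), and the exact minimax error well beyond that threshold. The analysis leaves several questions open.

We have not determined the minimax constant in the boundary case $\Psi\asymp\sqrt n$. Algorithm 1 needs the bound $Q$ as an input. The lower bound uses one context coordinate that depends on past treatments, so it makes no claim about i.i.d. contexts. Outside the range of Theorem 1(b), it also lets a vanishing fraction of units drop out in a way that depends on the parameters. We do not know whether this device is necessary.

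## References

1. K. Azoury and M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 2001.
2. S. Balakrishnan, E. Kennedy and L. Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv preprint, 2023.
3. V. Chernozhukov et al. Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 2018.
4. Y. Deshpande, L. Mackey, V. Syrgkanis and M. Taddy. Accurate inference for adaptive linear models. *ICML*, 2018.
5. Y. Gu, Q. Yin, T. Cai and J. Fan. Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.
6. V. Hadad, D. Hirshberg, R. Zhan, S. Wager and S. Athey. Confidence intervals for policy evaluation in adaptive experiments. *PNAS*, 2021.
7. P. Hall and C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.
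8. J. Jin and V. Syrgkanis. Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv preprint, 2024.
9. A. Kalavasis, A. Mehrotra and M. Zampetakis. Smaller confidence intervals from IPW estimators via data-dependent coarsening. arXiv:2410.01658.
10. K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey and M. Wainwright. Near-optimal inference in adaptive linear regression. arXiv:2107.02266.
11. T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 1982.
12. T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. *COLT*, 2023.
13. L. Lin, K. Khamaru and M. Wainwright. Semi-parametric inference based on adaptively collected data. arXiv:2303.02534.
14. L. Lin, M. Ying, S. Ghosh, K. Khamaru and C.-H. Zhang. Statistical limits of adaptive linear models: low-dimensional estimation and inference. arXiv:2310.00532.
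15. A. Mikusheva and M. Sølvsten. Linear regression with weak exogeneity. arXiv:2308.08958.
16. S. Nickell. Biases in dynamic models with fixed effects. *Econometrica*, 1981.
17. J. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 1997.
18. P. Robinson. Root-N-consistent semiparametric regression. *Econometrica*, 1988.
19. P. Rosenbaum. *Observational Studies*, second edition. Springer, 2002.
20. G. Saco. Fixed-horizon self-normalized inference for adaptive experiments via martingale AIPW/DML with logged propensities. arXiv:2602.15559.
21. Z. Shen, H. Zenati, N. Kallus, A. Gretton, K. Khamaru and A. Bibaut. Efficient inference after directionally stable adaptive experiments. arXiv:2602.21478.

# Supplement

## A. Proofs of the theorems

### A.1 Proof of Theorem 1

We start with a lemma, proved in Section C.1. It writes almost all of a standard Gaussian law as a mixture of slightly narrower Gaussians, one for each arm.

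**Lemma 1.** *Let $\xi$ take values $\xi_0,\dots,\xi_K\in[-2,2]$ with positive probabilities $q_0,\dots,q_K$, and suppose that it has mean zero and variance $s^2\le1$. Let $B\ge1$, $0<\rho\le1/(2B)$, $\chi=\rho^2s^2$ and $\omega\in\{-1,1\}$. Define*
$$f(u)=\sum_aq_a\phi_{1-\chi}(u+\omega\rho\xi_a),\qquad p_a(u)=\frac{q_a\phi_{1-\chi}(u+\omega\rho\xi_a)}{f(u)}.$$
*There is a universal constant $C_1$ such that, with $\pi=C_1\chi\rho B^3$, the following hold for all $|u|\le B$:*
$$(1-\pi)f(u)\le\phi_1(u),\qquad \max_a\Big|\frac{p_a(u)}{q_a}-1\Big|\le C_1\rho B,\qquad \sum_a\frac{(p_a(u)-q_a)^2}{q_a}\le\chi u^2+\pi.$$

#### A.1.1 Choice of parameters

Set $B=\log n$, $\tau_0=B^{-3}$, $L'=(1-\epsilon)L$ and $Q'=(1-\epsilon)\min\{Q,L/2\}$. Write $s_i=\|\Sigma_i^{1/2}\vartheta\|$ and $N=\sum_is_i$, so that $\delta=\sigma\sqrt{Q'(L'-Q')}/N$. Define
$$\kappa_i=\frac{\sigma^2(L'-Q')s_i}{N},\qquad \rho_i=\frac{\delta}{\sqrt{\kappa_i}},\qquad \chi_i=\rho_i^2s_i^2=\frac{Q's_i}{N}.$$
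By (SEL) and (BAL), $s_i\asymp i^{-t}$ and $N\asymp n^{1-t}$. Together with (DIM), this gives
$$\kappa_i\asymp\frac Ln\Big(\frac ni\Big)^t,\qquad \rho_i^2\lesssim Q'n^{2t-1},\qquad \max\{\kappa_i,\rho_i^2,\chi_i,\delta\}\lesssim n^{-\epsilon_0}\log n. \tag{8}$$

Under $q_i$, the variable $\xi_i=\langle\vartheta,x_i-q_i\rangle$ has mean zero and variance $s_i^2\le1$, and $|\xi_i|\le2$. Let $f_i$, $p_{ia}(\cdot)$ and $\pi_i$ be the objects that Lemma 1 assigns to it with $\rho=\rho_i$. The number $\pi_i$ does not depend on $\omega$. We have $\max_i\pi_i\to0$ and
$$\sum_i\pi_i\lesssim (Q')^{3/2}n^{t-1/2}B^3\lesssim Q'n^{-\epsilon_0/3}. \tag{9}$$

#### A.1.2 The data collection rule

Index the coordinates of $z_i$ and $\eta^*$ from $0$. For the sign $\omega$, take $\theta^*=\omega\delta\vartheta$ and $\eta_0=\omega/B$. Draw the *unit effects* $\eta_1,\eta_2,\dots$ independently from $\mathcal N(0,\tau_0^2)$, and use independent $\mathcal N(0,\sigma^2)$ noise. For now the supply of units is unlimited.

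The rule keeps a state $(j,m,\tau,O)$, where $j$ is the current unit. The *fresh state* of unit $j$ is $(j,0,\tau_0,0)$, and we start from the fresh state of unit $1$. In any state, write
$$U=(\eta_j+\omega O-m)/\tau.$$
Round $i$ has five steps.

1. **Retirement.** If $\tau^2<4\kappa_i$, move to the fresh state of the next unit.
2. **Screening.** Keep the current unit with probability $(1-\pi_i)\{f_i(U)/\phi_1(U)\}\mathbf 1\{|U|\le B\}$. Otherwise drop it, move to the fresh state of the next unit, and repeat this step.
3. **Context.** Put $r_i=\sqrt{\kappa_i}/\tau$. Set $z_{ij}=r_i$ and $z_{i0}=B(r_iO-\delta\langle\vartheta,q_i\rangle)$, with all other coordinates zero.
4. **Selection.** Draw $x_i=e_a$ with probability $p_{ia}(U)$, and generate $y_i$ from (1).
5. **Update.** With $\bar\tau^2=(1-\chi_i)\tau^2$, replace $(O,m,\tau^2)$ by
$$O^+=O+\frac{\delta\xi_i}{r_i},\qquad m^+=m+\frac{r_i\bar\tau^2(y_i-r_im)}{\sigma^2+r_i^2\bar\tau^2},\qquad (\tau^+)^2=\frac{\sigma^2\bar\tau^2}{\sigma^2+r_i^2\bar\tau^2}.$$

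Lemma 1 ensures that the expression in Step 2 is a probability. Since $\tau_0^2\ge4\kappa_i$ by (8), we always have $r_i\le1/2$. Substitution into (1) gives
$$y_i=r_i(\eta_j+\omega O^+)+\varepsilon_i,\qquad \eta_j+\omega O^+=m+\tau(U+\omega\rho_i\xi_i). \tag{10}$$

#### A.1.3 An idealized process

We compensate for the truncation in Step 2 as follows. Put $\iota_i=(1-\pi_i)\int_{|u|>B}f_i$. Whenever Step 2 would drop a unit, with probability $\iota_i/(\pi_i+\iota_i)$ keep it instead. In that case, *redraw* $\eta_j$ so that $U$ has density proportional to $f_i(u)\mathbf 1\{|u|>B\}$. Call the result the idealized process.

Let $\mathcal H$ denote the following information at a given moment: the observations so far, the final keep-or-drop decisions, and the complete records of all units already left, including their effects. We claim that, before each screening and given $\mathcal H$, the variable $U$ is standard normal, and the effects of later units are independent of it and have their prior law.

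The claim holds in a fresh state, because the effects of that unit and later units have not yet been used. Suppose that it holds before a screening in round $i$. Then the unit is kept with probability $1-\pi_i$, and given this decision, $U$ has density $f_i$.

By the definition of $p_{ia}(\cdot)$, the pair $(x_i,U+\omega\rho_i\xi_i)$ then has the product law $q_i\otimes\mathcal N(0,1-\chi_i)$. By (10), $\eta_j+\omega O^+$ is $\mathcal N(m,\bar\tau^2)$ and independent of $x_i$. Step 5 is exactly the Gaussian posterior update after observing $y_i$, so the claim is preserved.

The data of the idealized process therefore have the following sequential law:

- Each screening in round $i$ ends in a drop with probability $\pi_i$.
- The arm $x_i$ has law $q_i$.
- The response $y_i$ has law $\mathcal N(r_im,\ \sigma^2+(1-\chi_i)\kappa_i)$.

The states and contexts are functions of these variables that do not involve $\omega$. **Hence the data of the idealized process have the same law for both signs.**

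#### A.1.4 Exceptional events

For either sign, we show that the idealized process has the following four properties with probability tending to one.

*(i) There is no redraw.* The expected number of screenings is at most $2n$. Each leads to a redraw with probability $\iota_i\le2e^{-(B-1)^2/2}=o(1/n)$.

*(ii) At most $d-1$ units are used.* The expected number of drops is $\sum_i\pi_i/(1-\pi_i)$. This is $o(d)$ by (9), since $Q'\le d\log n$.

In round $i$, the quantity $\log\tau^2$ decreases by
$$D_i=-\log(1-\chi_i)+\log\{1+(1-\chi_i)\kappa_i/\sigma^2\}=(1+o(1))\,L's_i/N,$$
uniformly in $i$. A unit that retires in round $i$ has accumulated a decrease of more than $\log(\tau_0^2/(4\kappa_i))$.

For $i>n/B$, this threshold is at least $\log(n/d)-O(\log\log n)=(1-o(1))\log(n/d)$, by (8) and (DIM). Since $\sum_iD_i=(1+o(1))L'$, at most $(1-\epsilon+o(1))d$ units retire in these rounds.

For $i\le n/B$, the threshold is at least $(\epsilon_0/2)\log n$, while $\sum_{i\le n/B}D_i\lesssim LB^{t-1}$. Only $o(d)$ units retire in these rounds. As $d\to\infty$, property (ii) follows.

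*(iii) We have $|z_{i0}|\le1/2$ for all $i$, and the initial draws satisfy $\max_{1\le j<d}|\eta_j|\le1/B$.* The second assertion follows from the Gaussian tail bound.

For the first, condition on all keep-or-drop decisions. By Section A.1.3, the $x_i$ remain independent with laws $q_i$, and the values of $j$ and $\tau$ become nonrandom. The offset in any round is $O=\sum_k\tau_k\rho_k\xi_k$, summed over the earlier rounds $k$ of the same unit, where $\tau_k$ is the value used in round $k$.

The summands are bounded by $2\tau_0\max_k\rho_k$. Their total variance is $\sum_k\tau_k^2\chi_k\le\tau_0^2$, because $\tau^2$ falls by at least $\tau_k^2\chi_k$ in round $k$. Bernstein's inequality gives $\mathbb P(|O|>\tau_0B)\le2e^{-B^2/3}$. By a union bound, with probability tending to one, $|z_{i0}|\le B(\tau_0B/2+\delta)\le1/2$ for all $i$.

*(iv) The total chi-square error is at most $Q$.* Let $U_i$ be the value of $U$ in Step 4 of round $i$. On event (i), Lemma 1 and (9) bound the total error by $\sum_i\chi_iU_i^2+o(Q')$.

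Let $Y_j$ be the sum of $\chi_i(U_i^2-1)$ over the rounds served by unit $j$. Given $\mathcal H$ just after the successful screening, $U_i$ has density $f_i$, which has second moment one and bounded fourth moment. Since $\mathcal H$ identifies the current unit and contains the records of all earlier ones, the $Y_j$ are orthogonal.

The sum of $D_i$ over the rounds of a single unit is $O(\log n)$, by Step 1 and (8). The corresponding sum of $\chi_i$ is therefore $O(Q'\log n/L)=O(Q'/d)$. By Cauchy–Schwarz,
$$\mathbb E\Big(\sum_jY_j\Big)^2=\sum_j\mathbb EY_j^2\lesssim\frac{Q'}d\sum_i\chi_i\,\mathbb E(U_i^2-1)^2\lesssim\frac{(Q')^2}d.$$
Thus the total error is at most $(1+o_p(1))Q'$, and $Q'\le(1-\epsilon)Q$.

#### A.1.5 Completing the proof

For each $\omega$, draw $(\eta_1,\dots,\eta_{d-1})$ from the prior, and replace it by zero if its sup-norm exceeds $1/B$. Run Steps 1–5 without redraws, with two safeguards:

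- If the rule calls for unit $d$, or for $|z_{i0}|>1/2$, use $z_i=0$ and $p_i=q_i$ from then on.
- If $|U|>B$ in Step 4, or if that step would take the cumulative error above $Q$, use $p_i=q_i$ in that round.

The state in Step 4 can be read from the past data and $z_i$. For fixed parameters, the vector used in that step is therefore the conditional law of $x_i$ given $\mathcal G_i$. By the safeguards, Lemma 1 and (8), condition (LOG) holds surely. Each draw thus defines an instance in $\mathcal M_n(\mathbf q)$ with the stated bounds.

Let $\mathbb P_\omega$ be the resulting mixture. It can be coupled with the idealized process so that the two agree whenever (i)–(iv) hold. Both mixtures are then within $o(1)$ of the same law, which proves (a).

Under the assumption of (b), the first bound in (9) tends to zero. With probability tending to one, the idealized process then has no drops, so we may omit Step 2 from the rule. After this change, $j$ and $\tau$ are nonrandom and $O$ depends only on past arms. This proves (b). ∎

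### A.2 Proof of Theorem 2

Both upper bounds rest on the next lemma, proved in Section C.2.

**Lemma 2.** *Uniformly over $\mathcal M_n$ and the choice of $\mathbf a$,*
$$\Big|S_{\mathbf a}(\theta^*)-\sum_iv_i\varepsilon_i\Big|\le\sigma\Psi+o_p(\Psi+\sqrt n), \tag{11}$$
$$-\nabla S_{\mathbf a}=\sum_i\Sigma_i^{1/2}a_i+o_p(n^{1-t}). \tag{12}$$

Put $A=\sum_i\Sigma_i^{1/2}$. By (SEL), its smallest eigenvalue is at least of order $n^{1-t}$. By (12), the matrix $D$ of the linear system defining $\widetilde\theta$ is invertible with probability tending to one, and $AD^{-1}=I+o_p(1)$. By (11),
$$D(\widetilde\theta-\theta^*)=\sum_i\Sigma_i^{-1/2}(x_i-q_i)\varepsilon_i+O_p(\Psi)+o_p(\sqrt n).$$
The summands are martingale differences. By (LOG), their conditional covariances lie between $(1\pm1/\log n)\sigma^2I$. The sum is therefore $O_p(\sqrt n)$, which gives the first claim.

Since $\|\Sigma_i^{-1/2}(x_i-q_i)\|^2\lesssim n^{2t}$, the summands have fourth moments $O(n^{2t})$. After division by $\sqrt n$, their fourth moments sum to $O(n^{2t-1})=o(1)$, and their conditional covariances sum to $\sigma^2I+o(1)$. These are the Lyapunov and variance conditions of the martingale central limit theorem [7, Corollary 3.1]. If $\Psi=o(\sqrt n)$, Slutsky's lemma now gives (2). ∎

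### A.3 Proof of Theorem 3

We have $\langle g_\vartheta,\vartheta\rangle=N(\vartheta)$ and $|\langle g_\vartheta,\vartheta'\rangle|\le N(\vartheta')$ for all $\vartheta'$. Hence
$$\langle g_\vartheta,\vartheta'\rangle\ge N(\vartheta')-2N(\vartheta'-\vartheta).$$
Under (SEL) and (BAL), $N(\cdot)\asymp n^{1-t}\|\cdot\|$ with nonrandom constants. A sufficiently fine fixed net therefore satisfies
$$\max_{\vartheta\in\mathcal V}|\langle g_\vartheta,\vartheta'\rangle|\ge N(\vartheta')/(1+\epsilon)\quad\text{for all }\vartheta'.$$
By linear programming duality, the coefficients in (6) exist and satisfy $\sum_\vartheta|c_\vartheta|\le(1+\epsilon)N^*(u)$.

By (12) and Theorem 2,
$$S_\vartheta(\widetilde\theta)=S_\vartheta(\theta^*)-\langle g_\vartheta,\widetilde\theta-\theta^*\rangle+o_p(\Psi+\sqrt n).$$
Substituting into (6) gives
$$\widetilde\theta_u-\langle u,\theta^*\rangle=\sum_\vartheta c_\vartheta\{S_\vartheta(\theta^*)+o_p(\Psi+\sqrt n)\}.$$
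The claim follows by applying (11) to these finitely many scores, since $\sum_iv_i\varepsilon_i=O_p(\sqrt n)$ for each of them. ∎

## B. Proofs of the consequences

### B.1 Proof of Corollary 1

Condition (7) is equivalent to $\Psi=o(\sqrt n)$, so Theorem 2 gives sufficiency.

For necessity it suffices to treat $\mathcal M_n(\mathbf q)$, since the log with $q_{ia}=c_0i^{-2t}$ for $a\ge1$ satisfies (SEL) and (BAL). Suppose that $\widehat\theta$ satisfies (2) along every sequence of instances. The convergence is then uniform, so it also holds under the mixtures of Theorem 1, where we take $\epsilon=1/2$.

These mixtures merge in total variation. Under $\mathbb P_+$, both vectors $n^{-1/2}A(\widehat\theta\mp\delta\vartheta)$ therefore converge to $\mathcal N(0,\sigma^2I)$. Their difference is nonrandom, so it must tend to zero. Since $\|A\vartheta\|\gtrsim n^{1-t}\asymp N(\vartheta)$, this forces $\Psi/\sqrt n\to0$. ∎

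### B.2 Proof of Corollary 2

The upper bound follows from Theorem 3, because $\epsilon$ is arbitrary.

For the lower bound, apply Theorem 1 with a unit vector $\vartheta$ that attains the maximum in (4). Under the two mixtures, the target equals $\pm(1-\epsilon)\sigma\Psi N^*(u)$. For any smaller radius $r$, no estimate lies within $r$ of both values. The two error probabilities then sum to at least $1-o(1)$, so one of them exceeds $\zeta$. Now let $\epsilon\downarrow0$. ∎

### B.3 Proof of Proposition 1

Let $X$, $P$ and $Z$ have rows $x_i$, $p_i$ and $z_i$, and put $\Xi=X-P$. The rows of $\Xi$ are independent and centered, with norm at most $2$. The matrix $W=\mathbb E\,\Xi^\top\Xi$ has $\lambda_{\min}(W)\gtrsim n^{1-2t}$, and
$$\mathbb E\|W^{-1/2}\Xi^\top\Xi W^{-1/2}-I\|_F^2\le4K/\lambda_{\min}(W)\to0.$$

Let $\Pi_Z$ project onto the column space of $Z$, and let $\Pi$ project onto that of $[Z,P]$. Then
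$$X^\top(I-\Pi_Z)X\succeq\Xi^\top\Xi-\Xi^\top\Pi\,\Xi.$$
The last matrix has expected trace at most $d+K=o(n^{1-2t})$. Given $X$, least squares is unbiased with covariance $\sigma^2\{X^\top(I-\Pi_Z)X\}^{-1}$, which is $O_p(n^{2t-1})$. ∎

## C. Auxiliary lemmas

### C.1 Proof of Lemma 1

In this proof, expectations are over $\xi$ and implicit constants are universal. Define
$$g=-\frac{2\omega\rho u\xi+\rho^2\xi^2}{2(1-\chi)},$$
and let $g_a$ be its value at $\xi_a$. Then
$$\frac{f(u)}{\phi_1(u)}=(1-\chi)^{-1/2}\exp\Big\{-\frac{\chi u^2}{2(1-\chi)}\Big\}\,\mathbb Ee^g,\qquad \frac{p_a(u)}{q_a}=\frac{e^{g_a}}{\mathbb Ee^g}.$$

For $|u|\le B$, we have $|g|\lesssim\rho B|\xi|\le1$, which gives the second claim. We also have $|g+\omega\rho u\xi|\lesssim\rho^2B|\xi|$. Consequently,
$$\mathbb Eg=-\frac{\chi}{2(1-\chi)},\qquad \mathbb Eg^2\le\chi u^2+O(\chi\rho B^2),\qquad \mathbb E|g|^3\lesssim\chi\rho B^3.$$

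Taylor expansion gives
$$\log\mathbb Ee^g\le\mathbb Ee^g-1\le-\chi/2+\chi u^2/2+O(\chi\rho B^3).$$
Hence $\log(f/\phi_1)\le\pi$ if $C_1$ is large enough. The first claim follows from $(1-\pi)e^\pi\le1$.

The chi-square distance equals $\operatorname{Var}(e^g)/(\mathbb Ee^g)^2$. Its numerator is at most $\mathbb E(e^g-1)^2\le\chi u^2+O(\chi\rho B^3)$. By Jensen's inequality, $(\mathbb Ee^g)^{-2}\le1+O(\chi)$. Since $\chi\le\rho^2$, the third claim follows. ∎

### C.2 Proof of Lemma 2

We view sequences as vectors in $\mathbb R^n$, and products such as $Jv$ are taken entrywise. Write $\langle X,X'\rangle_\ell=\sum_i\ell_iX_iX_i'$ for sequences and $\langle m,m'\rangle_V=m^\top V_nm'$ for filter states.

#### C.2.1 Preliminaries

Consider two runs of the filter (5), with inputs $X,X'$ and arbitrary initial states. Expanding $m_i^\top V_im_i'$ and summing over $i$ gives
$$\langle m_n,m_n'\rangle_V+\alpha\langle\widehat X,\widehat X'\rangle=\alpha_0^{-2}\langle m_0,m_0'\rangle+\gamma\langle X,\widehat X'\rangle+\gamma\langle X',\widehat X\rangle+\gamma^2\langle X-\widehat X,X'-\widehat X'\rangle_\ell. \tag{13}$$

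We have $\ell_i\le\alpha_0^2$. Since $1-\ell_i=\det V_{i-1}/\det V_i$, we also have
$$\sum_i\ell_i\le\log\frac{\det V_n}{\det V_0}\le d\log\Big(1+\frac{n\alpha_0^2}{d}\Big)\le L.$$
Condition (DIM) implies that $d/\alpha_0^2=o(L)$ and $Ln^{2t}=o(n)$. It also implies that $\sqrt{L/\alpha_0}$ is both $o(L)$ and $o(\sqrt n)$.

Put $b_i=\mathbb E[v_i\mid\mathcal G_i]$. Under $q_i$, the variable $v_i$ has mean zero and variance one. Thus (SEL) and (LOG) give
$$\|b\|^2\le Q,\qquad \mathbb E[v_i^2\mid\mathcal G_i]\le1+1/\log n,\qquad v_i^2\le n^{2t}/c_0.$$
Subtracting conditional means and computing variances, we obtain
$$\|v\|_\ell^2\le L+o_p(L+\sqrt n),\qquad \|\varepsilon\|_\ell^2\le\sigma^2L+o_p(L). \tag{14}$$

Run the filter on $y_i-\langle x_i,\theta^*\rangle$, and let $h_i$ be its state minus $\eta^*$. Then $h_i$ follows (5) with input $\varepsilon_i$ and initial state $-\eta^*$. Put $H_i=\langle z_i,h_{i-1}\rangle$. By linearity,
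$$S_{\mathbf a}(\theta^*)=\langle w,\varepsilon-H\rangle. \tag{15}$$

Let $k_i$ be the filter state for input $w$, and write $F_i=\widehat w_i$. The variables $H_i,F_i,J_i,\ell_i$ are $\mathcal G_i$-measurable and square integrable. Set
$$\bar w_i=\mathbb E[w_i\mid\mathcal G_i]=J_i(b_i-\beta F_i).$$

#### C.2.2 Three relations from the potential identity

*The noise filter.* Apply (13) with both runs equal to $h$, and take expectations:
$$\alpha\,\mathbb E\|H\|^2\le o(L)+\sigma^2L+\alpha_0^2\,\mathbb E\|H\|^2.$$
Hence $\mathbb E\|H\|^2=O(L/\alpha)$. It follows that $\|H\|_\ell^2=o_p(L)$ and $\langle\varepsilon,H\rangle=O_p(\sqrt{L/\alpha_0})=o_p(L)$. Returning to (13) and using (14),
$$\|h_n\|_V^2+\alpha\|H\|^2\le\gamma^2\sigma^2L+o_p(L). \tag{16}$$

*The weight filter.* With both runs equal to $k$, identity (13) reads
$$\|k_n\|_V^2+\alpha\|F\|^2=2\gamma\langle w,F\rangle+\gamma^2\|w-F\|_\ell^2. \tag{17}$$
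Let $T=\alpha\|F\|^2+\beta\|JF\|^2$. We have
$$2\langle\bar w,F\rangle\le Q/\beta-\beta\|JF\|^2\le L-\beta\|JF\|^2.$$
Moreover, $w-F=Jv-(1+\beta J)F$, and the definition of $J_i$ gives $\ell_i(1+\beta J_i)^2\le2\alpha_0(\alpha+\beta J_i)$. Therefore
$$\|w-F\|_\ell\le\|v\|_\ell+\sqrt{2\alpha_0T}. \tag{18}$$

Taking expectations in (17) and using $1/2\le\gamma\le1$ yields
$$\tfrac12\mathbb ET\le L+2\,\mathbb E\|v\|_\ell^2+4\alpha_0\,\mathbb ET.$$
So $\mathbb ET=O(L)$ and $\mathbb E\|w-F\|_\ell^2=O(L)$. The martingale $\langle w-\bar w,F\rangle$ has variance $O(L/\alpha)$. Combining (14), (17) and (18) gives
$$\|k_n\|_V^2\le2\gamma\langle\bar w,F\rangle-\alpha\|F\|^2+\gamma^2L+o_p(L+\sqrt n). \tag{19}$$

At most $\beta L/\alpha_0$ rounds have $J_i=0$. We therefore also have
$$\mathbb E\|w-v\|^2\le2\beta L/\alpha_0+\beta\,\mathbb ET=O(Q/\alpha_0^2)=o(n). \tag{20}$$

*The cross term.* Apply (13) to the pair $(k,h)$. The sums $\langle\varepsilon,F\rangle$, $\langle w-\bar w,H\rangle$ and $\langle w-F,\varepsilon\rangle_\ell$ are martingales with variance $O(L/\alpha_0)$. In addition,
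$$|\langle w-F,H\rangle_\ell|\le\|w-F\|_\ell\|H\|_\ell=o_p(L).$$
Hence
$$\langle k_n,h_n\rangle_V=\gamma\langle\bar w,H\rangle-\alpha\langle F,H\rangle+o_p(L). \tag{21}$$

#### C.2.3 Proof of the bound (11)

By (15), (20) and the variance bound for $\langle w-\bar w,H\rangle$,
$$S_{\mathbf a}(\theta^*)=\langle v,\varepsilon\rangle-\langle\bar w,H\rangle+o_p(\sqrt n).$$
It remains to bound $\langle\bar w,H\rangle$. We first choose a multiplier $\nu\in(0,2]$ such that
$$\frac{(1-\gamma\nu)^2}{\alpha}\le\frac\nu\beta,\qquad \gamma^2(\gamma^2\nu^2+\nu\alpha)L^2=(1+o(1))\Psi^2,\qquad \nu L\lesssim\Psi. \tag{22}$$
Write $\varrho=Q/L$. There are two cases.

- If $\alpha=1-2\varrho$, then $\gamma=1-\varrho$, and we take $\nu=\varrho/\gamma^2$. Both sides of the first relation equal $\alpha/\gamma^2$. The left side of the second equals $\varrho(1-\varrho)L^2=\Psi^2$.
- Otherwise $\alpha=\alpha_0$ and $\varrho>(1-\alpha_0)/2$, and we take $\nu=1/\gamma$. The first relation is trivial, and both sides of the second equal $(1/4+o(1))L^2$.

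The third relation is immediate in both cases.

Put $G=(1-\gamma\nu)\bar w+\nu\alpha F$. Multiplying (21) by $\nu$ gives
$$\langle\bar w,H\rangle=\nu\langle k_n,h_n\rangle_V+\langle G,H\rangle+o_p(\Psi).$$
By Cauchy–Schwarz,
$$\big(\nu\langle k_n,h_n\rangle_V+\langle G,H\rangle\big)^2\le\big(\|h_n\|_V^2+\alpha\|H\|^2\big)\big(\nu^2\|k_n\|_V^2+\|G\|^2/\alpha\big). \tag{23}$$

Insert (19) into the second factor. The terms in $\|F\|^2$ cancel, so this factor is at most
$$\gamma^2\nu^2L+\frac{(1-\gamma\nu)^2}{\alpha}\|\bar w\|^2+2\nu\langle\bar w,F\rangle+\nu^2o_p(L+\sqrt n).$$
By (22) and $\bar w=J\bar w$, the two middle terms sum to at most
$$\frac\nu\beta\|\bar w+\beta JF\|^2=\frac\nu\beta\|Jb\|^2\le\frac{\nu Q}{\beta}=\nu\alpha L.$$
Together with (16) and (22), this bounds (23) by $\sigma^2\Psi^2+o_p(\Psi^2+n)$. Taking square roots proves (11).

#### C.2.4 Proof of the expansion (12)

Fix a coordinate $a\in\{1,\dots,K\}$, and let $X_i=\mathbf 1\{x_i=e_a\}$. The corresponding coordinate of $-\nabla S_{\mathbf a}$ is $\langle w,X-\widehat X\rangle$. By (13),
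$$\alpha\|\widehat X\|^2\le2\sqrt n\,\|\widehat X\|+2\alpha_0^2(n+\|\widehat X\|^2),$$
so $\|\widehat X\|\lesssim\sqrt n/\alpha_0$ surely.

By (20), replacing $w$ with $v$ changes $\langle w,X-\widehat X\rangle$ by $O_p(\sqrt{nQ}/\alpha_0^2)$. Splitting $v=b+(v-b)$ shows that $\langle v,\widehat X\rangle=O_p(\sqrt{n(1+Q)}/\alpha_0)$.

Under $q_i$, the mean of $v_iX_i$ is coordinate $a$ of $\Sigma_i^{1/2}a_i$. On the event $x_i=e_a$ we have $|v_i|\le q_{ia}^{-1/2}$. The true conditional mean therefore differs from this value by at most $|p_{ia}-q_{ia}|/\sqrt{q_{ia}}$. These differences sum to at most $\sqrt{nQ}$, and the martingale part of $\langle v,X\rangle$ is $O_p(\sqrt n)$.

The total error is $O_p\big(\sqrt{n(1+Q)\log n}\big)$, which is $o_p(n^{1-t})$ by (DIM). ∎
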